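\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\tW}{\widetilde{W}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\vare}{\varepsilon}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
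\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Possible limit distributions of the maximum likelihood}\\[2mm]
{\bfseries\Large estimator for general diffusion type processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a process given by the SDE $\dd Y_t=\alpha f_t\,\dd t+\sigma_t\,\dd B_t$, $t\in[0,T)$, where $T\in(0,\infty]$ and the coefficients may depend on time and on the observed past in any way. We study the limit distributions of $c_\alpha(t)(\halpha_t-\alpha)$ as $t\uparrow T$, where $\halpha_t$ is the MLE of $\alpha\in\RR$ and $c_\alpha(t)\to\infty$ is any deterministic normalizing factor.

At a single parameter value every distribution can appear. Outside a countable set of parameters, however, the limit is symmetric and unimodal, and outside a set of Hausdorff dimension zero it is a variance mixture of centered normal distributions. At almost every parameter, convergence of the MLE to a continuous distribution already implies local asymptotic mixed normality. Local asymptotic quadraticity implies it outside a countable set.

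We then show that every normal mixture appears, that every countable set can be exceptional, and that dimension zero cannot be improved in the scale of Hausdorff measures.
\end{abstract}

\section{Introduction}

Limit theorems for the maximum likelihood estimator (MLE) of a drift parameter are usually proved one model at a time, and the answers follow a common pattern. For the Ornstein--Uhlenbeck process $\dd Y_t=\alpha Y_t\,\dd t+\dd B_t$, $Y_0=0$, the limit is normal if $\alpha<0$ and Cauchy if $\alpha>0$. Both are variance mixtures of centered normal distributions. Only at $\alpha=0$ does one meet the asymmetric Dickey--Fuller distribution, that of
\begin{equation}\label{DF}
 \int_0^1W_s\,\dd W_s\Big/\int_0^1W_s^2\,\dd s ,
\end{equation}
where $W$ is a standard Wiener process. Other normal mixtures arise for null recurrent diffusions (H\"opfner and Kutoyants \cite{HK}) and for transient ones (Dietz and Kutoyants \cite{DK}). The delay equation of Benke and Pap \cite{BenPap} has two parameter values of Dickey--Fuller type, $0$ and $-\pi^2/2$.

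For $T\in(0,\infty]$, Barczy and Pap \cite{BP} investigated the time inhomogeneous stochastic differential equation (SDE)
\begin{equation}\label{product}
 \dd Y_t=\alpha b(t)a(Y_t)\,\dd t+\sigma(t)\,\dd B_t,\qquad t\in[0,T).
\end{equation}
For $a(x)=x$ they gave sufficient conditions for the normal, Cauchy and Dickey--Fuller limits, building on Luschgy \cite{Lus}. Under a sign condition they extended the last case to sublinear perturbations of $a$. They noted that the three sets of parameters are disjoint and need not cover $\RR$, and they left open whether further limit distributions occur.

Their question was raised for the linear equation. Here we ask which distributions occur, and for how many values of $\alpha$, in the whole class
\begin{equation}\label{SDE}
 \dd Y_t=\alpha f_t\,\dd t+\sigma_t\,\dd B_t,\qquad t\in[0,T),
\end{equation}
where $f$ and $\sigma$ are arbitrary observable processes. This class contains \eqref{product} with nonlinear $a$, as well as delay equations and controlled diffusions. Our only assumption on the model is the usual formula for the likelihood ratio. The normalizing factor may be the square root of the Fisher information, as in \cite{BP}, or any other deterministic function tending to infinity, and it may depend on $\alpha$ arbitrarily. The answer has three levels.
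\begin{itemize}
\item At one parameter value, every probability distribution can be the limit (Theorem \ref{sharp}).
\item Outside a countable set of parameters, the limit is symmetric and unimodal (Theorem \ref{symmetry}). In particular, no model has uncountably many Dickey--Fuller points.
\item Outside a set of Hausdorff dimension zero, the limit is a normal mixture (Theorem \ref{main}). Conversely, each normal mixture is the limit at all parameters of some model (Theorem \ref{sharp}).
\end{itemize}
The last exceptional set can be uncountable. It can even have positive Hausdorff measure for any prescribed gauge function which tends to zero more slowly than all powers (Theorem \ref{sharp}).

The closest earlier result is the theorem of Le Cam \cite{LeCam} that limit experiments are shift invariant at Lebesgue almost every parameter. Related to it is the fact that locally asymptotically quadratic (LAQ) families are locally asymptotically mixed normal (LAMN) almost everywhere, see Jeganathan \cite{Jeg}, Davies \cite{Dav} and Le Cam and Yang \cite[Section 6.6]{LY}. These results concern general experiments, and their hypotheses are on the likelihood ratios. For \eqref{SDE}, Theorem \ref{main} strengthens them in two directions. Under the LAQ condition, the null set is replaced by a countable set, which is optimal. If a null set is allowed, then the LAQ condition is not needed: convergence of the MLE to a distribution without an atom at zero is enough. In particular, such a limit theorem implies, at almost every parameter, asymptotic normality under random normalization (Corollary \ref{random}).

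Our proofs compare nearby parameters at the moment when the observation begins to distinguish them. Vovk \cite{Vovk} used this device, with two parameters, to show that certain sets of superefficiency in regular models are countable. Here two parameters yield symmetry. A set of positive dimension supplies uncountably many parameters on one scale, by the rescaling argument familiar from Federer's dimension reduction \cite{Fed}. A rigidity lemma based on complete monotonicity then recovers the joint distribution of the MLE and the observed information from that of the MLE alone. The cases $T<\infty$ and $T=\infty$ need no separate treatment.

\section{Symmetry of the limit distribution}

Fix $T\in(0,\infty]$, a filtered space $(\Omega,\cF,(\cF_t)_{t\in[0,T)})$ describing the observations, and probability measures $\PP_\alpha$, $\alpha\in\RR$, on it. Let $Y$ be a continuous adapted process, and let $f$ and $\sigma>0$ be progressively measurable. Suppose that, under $\PP_\alpha$, equation \eqref{SDE} holds with some standard Wiener process $B$. Put
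\[
 S_t:=\int_0^t\frac{f_s}{\sigma_s^2}\,\dd Y_s,\qquad
 J_t:=\int_0^t\frac{f_s^2}{\sigma_s^2}\,\dd s .
\]
We assume throughout that $J_t<\infty$ and
\begin{equation}\label{RN}
 \dd\PP_\alpha=\exp\big\{\alpha S_t-\alpha^2J_t/2\big\}\,\dd\PP_0
 \quad\text{on }\cF_t,\qquad \alpha\in\RR,\quad t\in[0,T).
\end{equation}
This holds, for instance, for \eqref{product} with $Y_0=0$, continuous $b$ and $\sigma>0$, and Lipschitz $a$, see Liptser and Shiryaev \cite[Theorem 7.20]{LS}. The MLE is $\halpha_t:=S_t/J_t$. On $\{J_t=0\}$ we have $S_t=0$ almost surely, and there we put $\halpha_t:=0$.

Let $\Theta$ be the set of those $\alpha$ for which there are a function $c_\alpha:[0,T)\to(0,\infty)$ with $\lim_{t\uparrow T}c_\alpha(t)=\infty$ and a probability distribution $L_\alpha\ne\delta_0$ on $\RR$ such that
\[
 Z^\alpha_t:=c_\alpha(t)(\halpha_t-\alpha)\distr L_\alpha
 \qquad\text{under $\PP_\alpha$ as $t\uparrow T$.}
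\]
We fix one such pair $(c_\alpha,L_\alpha)$ for each $\alpha\in\Theta$. No measurability in $\alpha$ is required. We write $L_{\alpha,t}$ for the distribution of $Z_t^\alpha$ under $\PP_\alpha$, and $\Gamma^\alpha_t:=J_t/c_\alpha(t)^2$.

\begin{Lem}\label{continuous}
For $\alpha\in\Theta\setminus\{0\}$ there is a continuous function $\widetilde c:[0,T)\to(0,\infty)$ with $\widetilde c(t)/c_\alpha(t)\to1$ as $t\uparrow T$.
\end{Lem}

\noindent{\bf Proof.}
On $\{J_t=0\}$ we have $Z_t^\alpha=-\alpha c_\alpha(t)$, so $\PP_\alpha(J_t=0)\to0$. Take a positive continuous function $n(t)\to\infty$ and put $w_t:=\min\{1,n(t)J_t\}$. Since $J$ is nondecreasing, $w_t\to1$ in probability. Let $\psi(x):=|x|/(1+|x|)$ and
\[
 N(t,c):=\EE_\alpha\big[w_t\,\psi(c(\halpha_t-\alpha))\big],\qquad c>0 .
\]
By dominated convergence, $N$ is continuous. For each $\lambda>0$ we have $N(t,\lambda c_\alpha(t))\to\int\psi(\lambda x)\,L_\alpha(\dd x)$, and this limit is strictly increasing in $\lambda$, because $L_\alpha\neq\delta_0$. So, for $t$ close to $T$, the function $N(t,\cdot)$ is strictly increasing and takes the value $\int\psi\,\dd L_\alpha$ at a unique point $\widetilde c(t)$. This point is continuous in $t$, and $\widetilde c(t)/c_\alpha(t)\to1$. For the remaining $t$, extend $\widetilde c$ by a constant.
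\proofend

None of our assertions is affected by removing one point from $\Theta$, or by replacing $c_\alpha$ with an asymptotically equivalent function. In the proofs we therefore assume that all the functions $c_\alpha$ are continuous.

\begin{Thm}\label{symmetry}
For all $\alpha\in\Theta$ outside a countable set, the restriction of $L_\alpha$ to $\RR\setminus\{0\}$ has a density which is a strictly positive, nonincreasing function of $|x|$.
\end{Thm}

The proof requires some notation and three lemmas. Let $\cM$ be the set of Borel measures $\mu$ on $\RR\times[0,\infty)$ such that, for every $h\in\RR$, the measure
\[
 \mu^h(A):=\int_{A\times[0,\infty)}\ee^{-j(z-h)^2/2}\,\mu(\dd z,\dd j),\qquad A\subset\RR\ \text{Borel},
\]
has total mass at most $1$. We equip $\cM$ with the vague topology. The measures $\mu^h$, $h\in\RR$, all have the same null sets, and
\begin{equation}\label{crossing}
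 \mu^h\leq\mu^0\ \text{ on }\{|z|\leq|z-h|\},\qquad
 \mu^h\geq\mu^0\ \text{ on }\{|z|\geq|z-h|\}.
\end{equation}
For $\alpha\in\Theta$ define
\[
 \mu_{\alpha,t}(\dd z,\dd j):=\ee^{jz^2/2}\,\PP_\alpha(Z^\alpha_t\in\dd z,\ \Gamma^\alpha_t\in\dd j).
\]
By \eqref{RN}, the density of $\PP_{\alpha+h/c_\alpha(t)}$ with respect to $\PP_\alpha$ on $\cF_t$ is
\begin{equation}\label{local}
 \exp\big\{h\Gamma_t^\alpha Z_t^\alpha-h^2\Gamma^\alpha_t/2\big\}.
\end{equation}
Hence $(Z^\alpha_t,\Gamma^\alpha_t)$ has distribution $\ee^{-j(z-h)^2/2}\mu_{\alpha,t}(\dd z,\dd j)$ under $\PP_{\alpha+h/c_\alpha(t)}$. In particular, $\mu_{\alpha,t}\in\cM$ and $\mu_{\alpha,t}^0=L_{\alpha,t}$.

\begin{Lem}\label{compact}
The space $\cM$ is compact and metrizable. If $\mu_n\to\mu$ in $\cM$ and $h_n\to h$, then $\mu_n^{h_n}\to\mu^h$ vaguely on $\RR\setminus\{h\}$. If $\mu\in\cM$ and $\phi\in C_c(\RR\setminus\{0\})$, then $h\mapsto\int\phi\,\dd\mu^h$ is infinitely differentiable near $0$, and one may differentiate under the integral sign.
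\end{Lem}

\noindent{\bf Proof.}
For $\mu\in\cM$ and $k>0$, each rectangle $[h-k^{-1/2},h+k^{-1/2}]\times[0,k]$ has measure at most $\sqrt\ee$. Thus
\begin{equation}\label{growth}
 \mu([-R,R]\times[0,k])\leq\sqrt\ee\,(1+R\sqrt k),\qquad R,k>0 .
\end{equation}
So $\cM$ is relatively compact in the metrizable space of Radon measures. It is closed, since integrals of nonnegative continuous functions are lower semicontinuous. If $z$ stays in a compact set and $|z-h|\geq\delta>0$, then each derivative of $\ee^{-j(z-h)^2/2}$ in $h$, including that of order zero, is $O(\ee^{-j\delta^2/4})$. By \eqref{growth}, the contribution of $\{j>k\}$ to the integrals in question tends to $0$ as $k\to\infty$, uniformly in $\mu\in\cM$. This gives the other two assertions.
\proofend

For a measure $L$ on $\RR$, let $L^{h,\rho}$ be its image under $x\mapsto h+\rho x$.

\begin{Lem}\label{twopoint}
Let $\alpha_n,\beta_n\in\Theta$ and $t_n\in[0,T)$, and put
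\[
 h_n:=c_{\alpha_n}(t_n)(\beta_n-\alpha_n),\qquad \rho_n:=c_{\alpha_n}(t_n)/c_{\beta_n}(t_n).
\]
Suppose that $h_n\to h\in\RR$ and $\mu_{\alpha_n,t_n}\to\mu$. Suppose also that $L_{\alpha_n,t_n}$ and $L_{\beta_n,t_n}$ converge weakly to the same probability distribution $L$, where $L(\RR\setminus\{0,h\})>0$.
\begin{itemize}
\item[\rm(i)] The sequence $(\rho_n)$ is bounded away from $0$ and $\infty$. For each of its limit points $\rho$,
\[
 \mu^0=L\ \text{ on }\RR\setminus\{0\},\qquad \mu^h=L^{h,\rho}\ \text{ on }\RR\setminus\{h\}.
\]
\item[\rm(ii)] If the support of $L$ is unbounded in both directions, then $\rho_n\to1$, and $L^{h,1}\leq L$ on $\{|z|<|z-h|\}$.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
Write $\mu_n:=\mu_{\alpha_n,t_n}$. Since $Z^{\alpha_n}_{t_n}=h_n+\rho_nZ^{\beta_n}_{t_n}$, we have
\begin{equation}\label{affine}
 \mu_n^{h_n}=(L_{\beta_n,t_n})^{h_n,\rho_n}.
\end{equation}

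(i) By Lemma \ref{compact}, $\mu^0=L$ on $\RR\setminus\{0\}$. Hence $\mu^0$, and therefore also $\mu^h$, charges $\RR\setminus\{0,h\}$. If $\rho_n\to0$ along a subsequence, then $\mu_n^{h_n}\to\delta_h$ along it. By Lemma \ref{compact}, $\mu^h$ then vanishes on $\RR\setminus\{h\}$, a contradiction.

If $\rho_n\to\infty$ along a subsequence, pass to a further one along which $\mu_{\beta_n,t_n}$ converges, and interchange $\alpha_n$ and $\beta_n$. This replaces $(h_n,\rho_n)$ by $(-h_n/\rho_n,1/\rho_n)\to(0,0)$, a case which has just been excluded. The formula for $\mu^h$ now follows from \eqref{affine} and Lemma \ref{compact}.

(ii) Take a subsequence along which $\rho_n\to\rho$ and, say, $h_n\geq0$. (The case $h_n\leq0$ follows by reflection.) By \eqref{crossing}, the probability measure $\mu_n^{h_n}$ is stochastically larger than the probability measure $\mu_n^0$. Hence $L^{h,\rho}$ is stochastically larger than $L$. With $F$ the distribution function of $L$ and $\kappa(x):=h+\rho x$, this says that $F(x)\leq F(\kappa(x))$ for all $x$. Iterating, we get $F(x)\leq F(\kappa^m(x))$ for all $m\geq1$.

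Suppose that $\rho\neq1$, and let $x_*$ be the fixed point of $\kappa$. If $\rho>1$, then $\kappa^m(x)\to-\infty$ for $x<x_*$, so $F(x)=0$ for these $x$. If $\rho<1$, then $\kappa^m(x)\to x_*$ for all $x$, so $F(x_*+1)=1$. Both conclusions contradict the assumption on the support. Thus $\rho_n\to1$, and the last assertion is the weak limit of \eqref{crossing}.
\proofend

The stochastic monotonicity used here is a familiar property of the sample mean in sequential analysis, see Bather \cite{Bat}. The next lemma makes pointwise convergence almost uniform on large sets.

\begin{Lem}\label{selection}
Let $\cI$ be the class of countable subsets of $\RR$, or the class of subsets of Hausdorff dimension at most $d$. Let $E\subset\Theta$, $E\notin\cI$, and $s_0\in[0,T)$. Suppose that $y_{\alpha,t}\to y_\alpha$ as $t\uparrow T$ for each $\alpha\in E$, in a separable metric space. Then there exist $\alpha_*\in E$ and, for each $n\geq1$, a set $E_n\subset E$ with $E_n\notin\cI$ and numbers $s_n\in[s_0,T)$ and $C_n<\infty$ such that
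\[
 c_\alpha(s_n)\leq C_n,\qquad \dist(y_{\alpha,t},y_{\alpha_*})<1/n,
 \qquad \alpha\in E_n,\quad t\in[s_n,T).
\]
In particular, for $\alpha\in E_n$, the function $c_\alpha$ takes every value above $C_n$ on $[s_n,T)$.
\end{Lem}

\noindent{\bf Proof.}
The class $\cI$ is closed under taking subsets and countable unions. Suppose that every $y_\alpha$, $\alpha\in E$, had an open neighborhood $U$ with $\{\beta\in E:y_\beta\in U\}\in\cI$. Countably many of these neighborhoods would cover $\{y_\alpha:\alpha\in E\}$, giving $E\in\cI$. So there is an $\alpha_*\in E$ such that, for every $n$, the set $\{\alpha\in E:\dist(y_\alpha,y_{\alpha_*})<1/n\}$ is not in $\cI$. Each of its elements satisfies the displayed inequalities with some rational $s_n\geq s_0$ and some integer $C_n$. There are countably many such pairs, so one of them works on a set not in $\cI$.
\proofend

\noindent{\bf Proof of Theorem \ref{symmetry}.}
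Suppose that the conclusion fails on an uncountable set $E\subset\Theta$. Apply Lemma \ref{selection} to $y_{\alpha,t}:=L_{\alpha,t}$, with the L\'evy metric, and put $L:=L_{\alpha_*}$. We show that $L$ satisfies the conclusion, contrary to $\alpha_*\in E$.

Let $h\ne0$. The uncountable set $E_n$ contains arbitrarily close pairs of points, so we can choose $\alpha_n,\beta_n\in E_n$ with $h/(\beta_n-\alpha_n)>C_n$. Then there is a $t_n\geq s_n$ with
\begin{equation}\label{choice}
 c_{\alpha_n}(t_n)(\beta_n-\alpha_n)=h .
\end{equation}
Along a subsequence $\mu_{\alpha_n,t_n}$ converges. So Lemma \ref{twopoint} applies whenever $L(\RR\setminus\{0,h\})>0$, in particular whenever $h$ is not an atom of $L$. For each such $h$ there is thus a $\rho>0$ such that $L$ and $L^{h,\rho}$ have the same null subsets of $\RR\setminus\{0,h\}$.

Suppose that the support of $L$ has a finite infimum $x_-$. If $x_-<0$, take $h<x_-$. Then $L^{h,\rho}$ charges $(-\infty,h)$ and $L$ does not. If $x_-\geq0$, take $h>0$, not an atom, with $L((0,h))>0$. Then $L^{h,\rho}$ does not charge $(0,h)$. Both cases are impossible. So the support is unbounded below, and similarly above.

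Now Lemma \ref{twopoint}(ii) gives $L^{h,1}\leq L$ on $\{|z|<|z-h|\}$ for every $h\ne0$. Put $\ell_\delta(x):=L((x-\delta,x+\delta))/(2\delta)$. The choice $h=x-y$ yields
\[
 \ell_\delta(y)\leq\ell_\delta(x)\qquad\text{whenever }|y|\geq|x|+2\delta .
\]
Averaging over $|x|\leq|y|/2$ gives $\ell_\delta(y)\leq1/|y|$ for $|y|\geq4\delta$. Letting $\delta\downarrow0$, we see that $L$ has a density $\ell$ on $\RR\setminus\{0\}$, and that $\ell(y)\leq\ell(x)$ for all Lebesgue points with $0<|x|<|y|$. So $\ell$ agrees almost everywhere with a nonincreasing function of $|x|$. This function is strictly positive, since the support is unbounded.
\proofend

The ratio \eqref{DF} is negative with probability $\PP(W_1^2<1)\neq1/2$, and it is almost surely nonzero. This gives the following consequence.

\begin{Cor}
In any model \eqref{SDE} satisfying \eqref{RN}, there are at most countably many $\alpha\in\Theta$ for which $L_\alpha$ is the distribution of a nonzero multiple of \eqref{DF}.
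\end{Cor}

\section{Mixed normality}

We call a distribution {\sl mixed normal} if it is that of $\xi/\sqrt\eta$, where $\xi$ is standard normal and $\eta$ is independent of $\xi$ with values in $(0,\infty]$. Its characteristic function is $u\mapsto\EE\,\ee^{-u^2/(2\eta)}$, so it determines the distribution of $\eta$. Its mass at $0$ is $\PP(\eta=\infty)$. We also consider the stronger property
\begin{equation}\label{MN}
 (Z^\alpha_t,\Gamma^\alpha_t)\distr\big(\xi/\sqrt\eta,\ \eta\big)
 \qquad\text{in $\RR\times[0,\infty]$ under $\PP_\alpha$,}
\end{equation}
where the distribution of $\eta$ may depend on $\alpha$.

\begin{Thm}\label{main}
Let a model \eqref{SDE} satisfy \eqref{RN}.
\begin{itemize}
\item[\rm(i)] For all $\alpha\in\Theta$ outside a set of Hausdorff dimension zero, $L_\alpha$ is mixed normal, and \eqref{MN} holds along some sequence $t_n\uparrow T$.
\item[\rm(ii)] For all $\alpha\in\Theta$ outside a Lebesgue null set, \eqref{MN} holds as $t\uparrow T$.
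\item[\rm(iii)] Among those $\alpha\in\Theta$ for which $(Z^\alpha_t,\Gamma^\alpha_t)$ has a limit distribution in $\RR\times[0,\infty]$ as $t\uparrow T$, all but countably many satisfy \eqref{MN}.
\end{itemize}
\end{Thm}

Let $\cP$ be the set of those $\mu\in\cM$ which are invariant under all translations in $z$, that is, which have the form $\dd z\,\nu(\dd j)$. It is closed in $\cM$. The key step in the proof of Theorem \ref{main} is that this invariance can be read off from the measures $\mu^h$, with $h$ in a possibly very thin set.

\begin{Lem}\label{rigidity}
Let $\mu\in\cM$, let $L$ be a finite measure on $\RR$, and let $A\subset\RR$ be uncountable. If $\mu^h=L^{h,1}$ on $\RR\setminus\{h\}$ for every $h\in A$, then $\mu\in\cP$.
\end{Lem}

\noindent{\bf Proof.}
Let $h_0$ be a non-isolated point of $A$. We claim that $\mu$ has the form $\dd z\,\nu_+(\dd j)$ on $\{z>h_0\}$ and the form $\dd z\,\nu_-(\dd j)$ on $\{z<h_0\}$. This proves the lemma, because $A$ has two non-isolated points $h_0<h_1$, and the sets $\{z>h_0\}$ and $\{z<h_1\}$ overlap and cover the whole space.

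Translating $\mu$ and $A$, we may assume that $h_0=0$. Let $\phi\in C_c^\infty(\RR\setminus\{0\})$. By Lemma \ref{compact}, the function
\[
 h\mapsto\int\phi(z)\,\ee^{-j(z-h)^2/2}\,\mu(\dd z,\dd j)-\int\phi(z+h)\,L(\dd z)
\]
is infinitely differentiable near $0$. Its zeros accumulate at $0$, so all its derivatives vanish at $0$. Regarding $L$ as a Schwartz distribution on $\RR\setminus\{0\}$, we obtain
\begin{equation}\label{operator}
 \langle DL,\phi\rangle=\int\phi(z)\,D\big(\ee^{-jz^2/2}\big)\,\mu(\dd z,\dd j)
\end{equation}
for $D=\partial_z^k$, $k\geq0$. Thus every derivative of $L$ is locally a signed measure, and so $L$ has an infinitely differentiable density $\ell$ on $\RR\setminus\{0\}$.

We may multiply $\phi$ by any smooth function. Hence \eqref{operator} holds for every linear differential operator $D$ in $z$ with smooth coefficients on $\RR\setminus\{0\}$. For $D=(-z^{-1}\partial_z)^k$ it reads
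\begin{equation}\label{moments}
 \int\phi(z)\,(-z^{-1}\partial_z)^k\ell(z)\,\dd z
 =\int\phi(z)\,j^k\ee^{-jz^2/2}\,\mu(\dd z,\dd j),\qquad k\geq0 .
\end{equation}
In the variable $x=z^2/2$ we have $-z^{-1}\partial_z=-\partial_x$. So \eqref{moments} shows that the two functions $x\mapsto\ell(\pm\sqrt{2x})$ are completely monotone on $(0,\infty)$. By Bernstein's theorem (Feller \cite[Section XIII.4]{Fel}), there are measures $\nu_\pm$ on $[0,\infty)$ such that
\[
 \ell(z)=\int\ee^{-jz^2/2}\,\nu_\pm(\dd j),\qquad \pm z>0 .
\]
Now let $\phi\geq0$ be supported in $\{\pm z>0\}$. By \eqref{moments}, the two measures
\[
 \int_{z\in\RR}\phi(z)\,\ee^{-jz^2/2}\,\mu(\dd z,\dd j)
 \qquad\text{and}\qquad
 \Big(\int\phi(z)\,\ee^{-jz^2/2}\,\dd z\Big)\nu_\pm(\dd j)
\]
on $[0,\infty)$ have the same moments. The second has a finite exponential moment, because $\phi$ vanishes near $0$. Therefore they coincide. As $\phi$ was arbitrary, the claim follows.
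\proofend

\begin{Lem}\label{identify}
If $\alpha\in\Theta$, $t_n\uparrow T$ and $\mu_{\alpha,t_n}\to\mu\in\cP$, then $L_\alpha$ is mixed normal and \eqref{MN} holds along $(t_n)$.
\end{Lem}

\noindent{\bf Proof.}
Write $\mu=\dd z\,\nu(\dd j)$. The distributions of $(Z^\alpha_{t_n},\Gamma^\alpha_{t_n})$ are tight on $\RR\times[0,\infty]$. Any limit point $Q$ equals $\ee^{-jz^2/2}\,\dd z\,\nu(\dd j)$ on $\{j<\infty\}$, and $\nu(\{0\})=0$ because $Q$ is finite. The first marginal of $Q$ is $L_\alpha$, which equals $\mu^0$ on $\RR\setminus\{0\}$ by Lemma \ref{compact}. Hence the rest of $Q$ sits at the point $(0,\infty)$. So $Q$ is the distribution of $(\xi/\sqrt\eta,\eta)$, where $\PP(\eta\in\dd j)=\sqrt{2\pi/j}\,\nu(\dd j)$ on $(0,\infty)$.
\proofend

\noindent{\bf Proof of Theorem \ref{main}.}
By Theorem \ref{symmetry}, after removing a countable set from $\Theta$ we may assume that the support of each $L_\alpha$ is unbounded in both directions.

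(i) Let $E$ be the set of those $\alpha\in\Theta$ for which $\mu_{\alpha,t}$ has no limit point in $\cP$ as $t\uparrow T$. By Lemma \ref{identify}, it is enough to show that $E$ has dimension zero. Suppose that its dimension exceeds some $d>0$. By compactness, $\liminf_{t\uparrow T}\dist(\mu_{\alpha,t},\cP)>0$ for each $\alpha\in E$. Replacing $E$ by one of countably many subsets, still of dimension greater than $d$, we may assume that
\begin{equation}\label{away}
 \dist(\mu_{\alpha,t},\cP)\geq\delta,\qquad\alpha\in E,\quad t\in[s_0,T),
\end{equation}
with some $\delta>0$ and $s_0<T$. Apply Lemma \ref{selection} to $y_{\alpha,t}:=L_{\alpha,t}$, and put $L:=L_{\alpha_*}$. Each $E_n$ has dimension greater than $d$.

For $F\subset\RR$, let $\cH^d_\infty(F)$ be the infimum of $\sum_i|I_i|^d$ over all countable covers of $F$ by open intervals $I_i$. For each $n$ there is an open interval $I^{(n)}$, of length $r_n\in(0,1/C_n)$, such that
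\[
 \cH^d_\infty(E_n\cap I^{(n)})\geq r_n^d/2 .
\]
Indeed, otherwise, for every open interval $I$ shorter than $1/C_n$, the set $E_n\cap I$ could be covered by intervals with $\sum_i|I_i|^d<|I|^d/2$. These are shorter than $I$, so we could iterate and obtain $\cH^d_\infty(E_n\cap I)=0$. Then $E_n$ would have dimension at most $d$.

Choose $\alpha_n\in E_n\cap I^{(n)}$ and $t_n\geq s_n$ with $c_{\alpha_n}(t_n)=1/r_n$. Let $A_n\subset[-1,1]$ be the closure of $\{(\beta-\alpha_n)/r_n:\beta\in E_n\cap I^{(n)}\}$, so that $\cH^d_\infty(A_n)\geq1/2$. Along a subsequence, $A_n$ converges to a compact set $A$ in the Hausdorff metric, and $\mu_{\alpha_n,t_n}\to\mu$. Every open cover of $A$ covers $A_n$ for large $n$. Hence $\cH^d_\infty(A)\geq1/2$, and $A$ is uncountable.

Each $h\in A$ is the limit of $c_{\alpha_n}(t_n)(\beta_n-\alpha_n)$ for some $\beta_n\in E_n$. By Lemma \ref{twopoint}, $\mu^h=L^{h,1}$ on $\RR\setminus\{h\}$. Lemma \ref{rigidity} gives $\mu\in\cP$, which contradicts \eqref{away}.

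(ii) For $U$ in a countable base of the weak topology and for rational $s\in[0,T)$, put
\[
 E(U,s):=\{\beta\in\Theta:L_{\beta,t}\in U\text{ for all }t\in[s,T)\}.
\]
By Lebesgue's density theorem, applied to the closure of this set, all $\alpha\in E(U,s)$ outside a null set satisfy
\begin{equation}\label{density}
 \dist(\alpha+r,E(U,s))=o(|r|)\qquad\text{as }r\to0 .
\end{equation}
Let $\alpha\in\Theta$ lie outside these countably many null sets. Let $t_n\uparrow T$ be such that $\mu_{\alpha,t_n}$ converges to some $\mu$, and let $h\in\RR$. Choose basic neighborhoods $U_k$ shrinking to $L_\alpha$, and rationals $s_k$ with $\alpha\in E(U_k,s_k)$. If $k(n)\to\infty$ slowly enough, then $t_n\geq s_{k(n)}$ for large $n$, and by \eqref{density} there are $\beta_n\in E(U_{k(n)},s_{k(n)})$ with $c_\alpha(t_n)(\beta_n-\alpha)\to h$. Since $L_{\beta_n,t_n}\to L_\alpha$, Lemma \ref{twopoint} gives $\mu^h=L_\alpha^{h,1}$ on $\RR\setminus\{h\}$.

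As $h$ was arbitrary, $\mu\in\cP$ by Lemma \ref{rigidity}, and \eqref{MN} holds along $(t_n)$ by Lemma \ref{identify}. The distribution of $\eta$ is determined by $L_\alpha$, and $\cM$ is compact. So \eqref{MN} holds as $t\uparrow T$.

(iii) For the parameters in question, $\mu_{\alpha,t}$ converges to some $\mu_\alpha\in\cM$. By Lemma \ref{identify}, it is enough to show that the set $E$ where $\mu_\alpha\notin\cP$ is countable. Suppose it is not, and apply Lemma \ref{selection} to $y_{\alpha,t}:=(L_{\alpha,t},\mu_{\alpha,t})$. Given $h\neq0$, choose $\alpha_n$, $\beta_n$ and $t_n$ as in \eqref{choice}. By \eqref{local}, $\mu_{\alpha_n,t_n}$ is the image of $\mu_{\beta_n,t_n}$ under
\[
 (z,j)\mapsto(h+\rho_nz,\ j/\rho_n^2).
\]
Both sequences of measures converge to $\mu_{\alpha_*}$, and $\rho_n\to1$ by Lemma \ref{twopoint}. So $\mu_{\alpha_*}$ is invariant under translation by $h$, for every $h$. This contradicts $\alpha_*\in E$.
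\proofend

In view of \eqref{local}, the model is LAQ at $\alpha$ with scaling $1/c_\alpha(t)$ if
\[
 (\Gamma_t^\alpha Z_t^\alpha,\Gamma_t^\alpha)\distr(\Delta,\Gamma),
\]
where $0<\Gamma<\infty$ and $\EE\,\ee^{h\Delta-h^2\Gamma/2}=1$ for all $h$. It is LAMN if, in addition, $\Delta$ has conditional distribution $\cN(0,\Gamma)$ given $\Gamma$, see \cite[Definitions 2.1 and 2.2]{BenPap}.

\begin{Cor}\label{random}
In any model \eqref{SDE} satisfying \eqref{RN}, the LAQ property with a scaling tending to zero implies the LAMN property at all but countably many parameters. Moreover, for Lebesgue almost every $\alpha\in\Theta$ with $L_\alpha(\{0\})=0$, the model is LAMN at $\alpha$ and
\[
 \sqrt{J_t}\,(\halpha_t-\alpha)\distr\cN(0,1)\qquad\text{under $\PP_\alpha$ as $t\uparrow T$.}
\]
\end{Cor}

\noindent{\bf Proof.}
Under the LAQ property $\Delta$ is not almost surely zero, so $\alpha\in\Theta$ and Theorem \ref{main}(iii) applies. If $L_\alpha(\{0\})=0$, then $\eta<\infty$ in \eqref{MN}. So the second assertion follows from Theorem \ref{main}(ii) and the continuous mapping theorem.
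\proofend

\begin{Rem}
Take $c_\alpha(t)^2=\EE_\alpha J_t$, the Fisher information, and suppose that it is finite and tends to infinity. At almost every $\alpha$, a standard normal limit of the MLE then forces $J_t/\EE_\alpha J_t\to1$ in probability, and a standard Cauchy limit forces $J_t/\EE_\alpha J_t\distr\chi^2_1$. These are converses of the implications behind Theorems 2.8 and 2.11 in \cite{BP}. Corollary \ref{random} also shows that the conclusion of Corollaries 2.10 and 2.12 in \cite{BP} needs, at almost every parameter, nothing beyond convergence of the MLE to a continuous distribution.
\end{Rem}

\section{Sharpness of the results}

In this section $T=\infty$. By a {\sl model} we now mean a family of weak solutions, satisfying \eqref{RN}, of the time inhomogeneous system
\begin{equation}\label{system}
 \begin{cases}
  \dd Y_t=\alpha g(t,S_t,J_t)\,\dd t+\dd B_t,\\
  \dd S_t=g(t,S_t,J_t)\,\dd Y_t,\qquad \dd J_t=g(t,S_t,J_t)^2\,\dd t,\\
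  Y_0=S_0=J_0=0,
 \end{cases}
\end{equation}
where $g$ is a Borel function and $(Y,S,J)$ is observed. This is a special case of \eqref{SDE}.

\begin{Thm}\label{sharp}
\begin{itemize}
\item[\rm(i)] For each mixed normal distribution $L$ there is a model in which $t(\halpha_t-\alpha)\distr L$ under $\PP_\alpha$ for every $\alpha\in\RR$.
\item[\rm(ii)] For each probability distribution $L$ on $\RR$ there is a model in which $t\halpha_t\distr L$ under $\PP_0$.
\item[\rm(iii)] For each countable set $D\subset\RR$ there is a model which is LAQ at every $\alpha$ with scaling $1/t$, is LAMN at every $\alpha\notin D$, and in which the limit of $t(\halpha_t-\alpha)$ is not mixed normal for $\alpha\in D$.
\item[\rm(iv)] Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(0+)=0$ and $\varphi(r)/r^d\to\infty$ as $r\downarrow0$ for every $d>0$. Then there are a compact set $K$ of positive $\varphi$-Hausdorff measure and a model in which $t(\halpha_t-\alpha)$ converges in distribution for every $\alpha\in\RR$, the limit being mixed normal if and only if $\alpha\notin K$.
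\end{itemize}
\end{Thm}

All four models are obtained by observing a Wiener process with drift up to suitable stopping times. Let $W$ be a standard Wiener process with respect to a filtration $(\cG_j)_{j\geq0}$ satisfying the usual conditions. All auxiliary random variables below are $\cG_0$-measurable and mutually independent.

\begin{Lem}\label{realization}
Let $(\tau_t)_{t\geq0}$ be stopping times such that $\tau_0=0$ and $t\mapsto\tau_t$ is nondecreasing and locally absolutely continuous. Suppose that $\EE\tau_t<\infty$ and $\EE\exp\{\alpha W_{\tau_t}-\alpha^2\tau_t/2\}=1$ for all $t$ and $\alpha$. Then there is a model in which, for each $t$, the distribution of $(S_t,J_t)$ under $\PP_0$ is that of $(W_{\tau_t},\tau_t)$.
\end{Lem}

\noindent{\bf Proof.}
We use the theorem of Brunick and Shreve \cite[Corollary 3.7]{BS}. It applies to an It\^o process whose drift and covariance are integrable on $[0,t]\times\Omega$ for each $t$. Consider the SDE whose drift and covariance are their conditional expectations given the current state. The theorem states that this SDE has a weak solution with the same distribution as the It\^o process at each fixed time.

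On an extension of the probability space, $(W_{\tau_t},\tau_t)$ is an It\^o process with drift $(0,\tau_t')$ and covariance $\operatorname{diag}(\tau_t',0)$. Put
\[
 g(t,x,j):=\big(\EE[\tau_t'\mid W_{\tau_t}=x,\ \tau_t=j]\big)^{1/2}.
\]
We obtain a process $(S,J)$ with the required distributions, where $J_t=\int_0^tg(s,S_s,J_s)^2\,\dd s$ and $S$ is a continuous local martingale with quadratic variation $J$. After a further extension, $S_t=\int_0^tg(s,S_s,J_s)\,\dd Y_s$ with a standard Wiener process $Y$. Let $\PP_0$ be the distribution of $(Y,S,J)$ on $C([0,\infty),\RR^3)$. The positive local martingale $\exp\{\alpha S_t-\alpha^2J_t/2\}$ has constant mean $1$, so it is a martingale. Thus \eqref{RN} defines $\PP_\alpha$, and Girsanov's theorem gives \eqref{system}.
\proofend

For (iii) and (iv) we perturb a mixed normal model. The difficulty in (iv) is that the distribution of the estimation error must change in the same way at two parameters, whatever their distance. The next lemma achieves this by Hermite interpolation. Write
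\[
 p_v(y):=(2\pi v)^{-1/2}\ee^{-y^2/(2v)},\qquad \cA:=\partial_v+\tfrac12\partial_z^2 .
\]

\begin{Lem}\label{hermite}
There are a nonzero even function $H\in C_c^\infty(\RR\setminus\{0\})$ and a constant $C$ with the following property. For all $\beta_0,\beta_1\in\RR$ there is a function $\phi_t(z,v)=\phi_t^{\beta_0,\beta_1}(z,v)$, smooth in $t>0$, $z\in\RR$, $v>0$, which vanishes unless $t^2v\in[\frac12,1]$ and $\min_i|z-\beta_i|\leq2/t$, and which satisfies
\begin{gather}
 |\phi_t|+|t\partial_t\phi_t|\leq C,\qquad |\cA\phi_t|+|t\partial_t\cA\phi_t|\leq Ct^2,\label{bounds}\\
 \int_0^\infty p_v(z-\beta_i)\,\cA\phi_t(z,v)\,\dd v=-\frac t2H''(t(z-\beta_i)),\qquad z\in\RR,\quad i=0,1.\label{exact}
\end{gather}
If $\beta_0=\beta_1$, then $\phi_t$ is a function of $(t(z-\beta_0),t^2v)$ only.
\end{Lem}

\noindent{\bf Proof.}
Take a nonzero, nonnegative $q\in C_c^\infty((1,2))$, and put
\[
 G(x):=\int\ee^{-xj/2}q(j)\,\dd j>0,\qquad H(y):=q(y^2)G(y^2).
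\]
For $x_0,x_1\geq0$, let $P(x)=\sum_{l=0}^3\pi_l(x_0,x_1)x^l$ be the Hermite polynomial interpolating $q$ at the nodes $x_0,x_0,x_1,x_1$. By Newton's formula and the smoothness of divided differences, the coefficients $\pi_l$ are smooth, also across $x_0=x_1$. They are symmetric, and they vanish if $x_0,x_1\geq2$. If $x_0\leq3$ and $x_1\geq4$, then
\[
 P(x)=\Big(\frac{x-x_1}{x_0-x_1}\Big)^2
 \Big[q(x_0)+\Big(q'(x_0)-\frac{2q(x_0)}{x_0-x_1}\Big)(x-x_0)\Big],
\]
so that $\pi_l$ is a smooth function of $(x_0,1/x_1)$ on the compact set $[0,3]\times[0,\frac14]$. Define
\[
 \chi(y_0,y_1,w):=\sqrt{2\pi}\,w^{-3/2}\sum_{l=0}^3 2^l\pi_l(y_0^2,y_1^2)\,q^{(l)}(1/w).
\]
In the variable $u=1/y$ we have $\partial_y=-u^2\partial_u$ and $y\partial_y=-u\partial_u$. Hence $\chi$ remains bounded after applying any finite product of the operators $\partial_{y_i}$, $y_i\partial_{y_i}$ and $\partial_w$. It follows that
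\[
 \phi_t(z,v):=\chi\big(t(z-\beta_0),\,t(z-\beta_1),\,t^2v\big)
\]
has the stated support and satisfies \eqref{bounds}.

By scaling, it is enough to check \eqref{exact} for $t=1$. Substituting $j=1/v$ and integrating by parts, we get
\[
 R(z,y):=\int_0^\infty p_v(y)\phi_1(z,v)\,\dd v=P(y^2)G(y^2),
\]
where $P$ has nodes $x_i=(z-\beta_i)^2$. Therefore
\[
 R(z,z-\beta_i)=H(z-\beta_i),\qquad R_y(z,z-\beta_i)=H'(z-\beta_i),\qquad z\in\RR .
\]
Differentiate the first identity twice and the second once. At the points $(z,z-\beta_i)$ this gives $R_{zz}+2R_{zy}+R_{yy}=H''$ and $R_{zy}+R_{yy}=H''$, whence $R_{zz}-R_{yy}=-H''$. Since $\partial_vp_v=\frac12\partial_y^2p_v$, integration by parts in $v$ shows that the left side of \eqref{exact} equals $\frac12(R_{zz}-R_{yy})(z,z-\beta_i)$.
\proofend

\begin{Lem}\label{killing}
For each $C$ there is an $\vare>0$ with the following property. Let $\phi_t(z,v)$ be a smooth function which satisfies \eqref{bounds} and vanishes if $t\leq1$ or $t^2v\notin[\frac12,1]$. Put
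\[
 u_t(z,v):=\ee^{-1/(t^2v)}+\vare\phi_t(z,v).
\]
Then there are stopping times as in Lemma \ref{realization} such that, in the resulting model, $(\halpha_t,1/J_t)$ has density $p_v(z-\alpha)\,\cA u_t(z,v)$ under $\PP_\alpha$, for all $t>0$ and $\alpha\in\RR$.
\end{Lem}

\noindent{\bf Proof.}
For small $\vare$ we have $u_t>0$. Put $k_t:=\cA u_t/u_t$. Outside the strip $t^2v\in[\frac12,1]$ we have $k_t=(tv)^{-2}$. On the strip, $\ee^{-1/(t^2v)}\geq\ee^{-2}$ and $t^2\leq(tv)^{-2}\leq4t^2$. Hence, by \eqref{bounds},
\[
 k_t=(tv)^{-2}(1+O(\vare)),\qquad t\partial_tk_t=-2(tv)^{-2}(1+O(\vare))
\]
uniformly, with constants depending only on $C$. Fix $\vare$ so that both error terms are at most $\frac12$ in absolute value. Let $\zeta$ be a standard exponential variable, and define $\tau_t$ for $t>0$ by
\[
 \int_0^{\tau_t}k_t(W_j/j,\,1/j)\,j^{-2}\,\dd j=\zeta .
\]
The integrand lies between $\frac12t^{-2}$ and $\frac32t^{-2}$, and its derivative in $t$ is negative. So $\tau_t$ is a stopping time with $\tau_t\leq2t^2\zeta$, and $\tau_t=t^2\zeta$ for $t\leq1$. By the implicit function theorem, $t\mapsto\tau_t$ is increasing and continuously differentiable. Put $\tau_0:=0$.

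Fix $t>0$. Let $V:=1/\tau_t$ and $\tW_v:=vW_{1/v}$, so that $\tW$ is a standard Wiener process and $W_{\tau_t}/\tau_t=\tW_V$. Given $\tW$, the variable $V$ has density
\[
 v\mapsto k_t(\tW_v,v)\exp\Big\{-\int_v^\infty k_t(\tW_s,s)\,\dd s\Big\}.
\]
Since $\cA u_t=k_tu_t$, It\^o's formula shows that
\[
 u_t(\tW_r,r)\exp\Big\{-\int_v^rk_t(\tW_s,s)\,\dd s\Big\},\qquad r\geq v,
\]
is a bounded martingale in the filtration of $\tW$. Also $u_t(\cdot,r)\to1$ uniformly as $r\to\infty$. Hence
\[
 \EE\Big[\exp\Big\{-\int_v^\infty k_t(\tW_s,s)\,\dd s\Big\}\,\Big|\,\tW_v\Big]=u_t(\tW_v,v).
\]
So $(\tW_V,V)$ has density $p_v(z)k_t(z,v)u_t(z,v)=p_v(z)\,\cA u_t(z,v)$.

Multiplication by the likelihood ratio $\ee^{\alpha z/v-\alpha^2/(2v)}$ turns $p_v(z)$ into $p_v(z-\alpha)$. It remains to check that the total mass is still $1$. The first term of $u_t$ contributes $1$. The second contributes $\vare\,\EE\int_0^\infty\cA\phi_t(\alpha+\tW_v,v)\,\dd v$. This is $0$ by It\^o's formula, because $\phi_t$ and $\cA\phi_t$ are bounded and have compact support in $v$.
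\proofend

\noindent{\bf Proof of Theorem \ref{sharp}.}
In (i) and (ii) each $\tau_t$ will be bounded, so the moment conditions of Lemma \ref{realization} hold automatically.

(i) Let $L$ be the distribution of $\xi/\sqrt\eta$, and take $\tau_t:=t^2(\eta\wedge t)$. Under each $\PP_\alpha$, the variable $t(\halpha_t-\alpha)$ is distributed as $\xi/\sqrt{\eta\wedge t}$.

(ii) Let $X$ have distribution $L$, and let $U$ be uniform on $(0,1)$. Let $\theta_0$ be the first time at which $W$ hits $1$ if $X\geq0$, and $-1$ if $X<0$. Put
\[
 \theta_n:=\inf\{j\geq\theta_0:|W_j|/j\leq|X|/n\},\qquad n\geq1 .
\]
These stopping times are finite and nondecreasing in $n$, and $W_{\theta_n}/\theta_n=X/n$ as soon as $n>|X|\theta_0$. Choose increasing constants $M_n$ with $\PP(\theta_n>M_n)\to0$. Put $\vartheta_0:=0$ and $\vartheta_n:=\theta_n\wedge M_n$ for $n\geq1$. Define $\tau_t:=0$ for $t\leq1+U$, and
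\[
 \tau_t:=\vartheta_n\wedge\big(\vartheta_{n-1}+nM_n(t-U-n)\big),\qquad n\leq t-U\leq n+1,\quad n\geq1 .
\]
These are bounded stopping times, nondecreasing and locally Lipschitz in $t$. With $n=\lfloor t-U\rfloor$, we have $\tau_t=\vartheta_n$ unless the fractional part of $t-U$ is less than $1/n$. Since this fractional part is uniformly distributed, $tW_{\tau_t}/\tau_t\to X$ in probability.

For the remaining two parts we use Lemma \ref{killing}. In its setting, $t(\halpha_t-\alpha)$ has under $\PP_\alpha$ the density
\begin{equation}\label{mledensity}
 y\mapsto\ell_0(y)+\vare\int_{1/2}^1p_w(y)\,t^{-2}(\cA\phi_t)(\alpha+y/t,\,w/t^2)\,\dd w ,
\end{equation}
where $\ell_0(y):=(2+y^2)^{-3/2}$ is the density of $\xi/\sqrt\zeta$. A mixed normal distribution has a real analytic density on $(0,\infty)$. The function $H''$ has compact support and is not identically zero on $(0,\infty)$. Therefore $\ell_0-\lambda H''$ is not a mixed normal density for any $\lambda\neq0$. We also fix a smooth nondecreasing function $\omega$ with $\omega=0$ on $(0,1]$ and $\omega=1$ on $[2,\infty)$.

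(iii) For empty $D$ take $\phi_t=0$. Otherwise let $\beta$ be a random element of $D$ which takes each value with positive probability. Conditionally on $\beta$, use the stopping times of Lemma \ref{killing} for $\phi_t:=\omega(t)\phi_t^{\beta,\beta}$. The number $\vare$ does not depend on $\beta$, and Lemma \ref{realization} applies to the resulting family. Under $\PP_\alpha$, the distribution of $(t(\halpha_t-\alpha),J_t/t^2)$ is a mixture over the values of $\beta$, with the original weights.

The component with $\beta=\alpha$ does not depend on $t\geq2$. A component with $\beta\ne\alpha$ agrees with the distribution of $(\xi/\sqrt\zeta,\zeta)$ on $\{|y|<t|\beta-\alpha|-2\}$, so it converges to that distribution. Each limiting component gives mean $1$ to the likelihood ratios \eqref{local}. Thus the model is LAQ everywhere and LAMN outside $D$. By \eqref{exact}, the limit of $t(\halpha_t-\alpha)$ has density $\ell_0-\frac\vare2\PP(\beta=\alpha)H''$, which is not mixed normal for $\alpha\in D$.

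(iv) For each fixed $N>1$ we have $\varphi(N^{-k})\geq2^{-k}$ for large $k$. So we can choose $100\leq N_1\leq N_2\leq\cdots$, tending to infinity so slowly that $\varphi(N_k^{-k})\geq2^{-k}$ for large $k$. Put $r_0:=1$ and $r_k:=r_{k-1}/N_k$, so that $r_k\geq N_k^{-k}$. Start from $[0,1]$, and obtain the intervals of level $k$ by keeping the two end subintervals of length $r_k$ of each interval of level $k-1$. Let $K$ be the resulting Cantor set. Distinct intervals of level $k$ are at least $r_{k-1}/2$ apart.

A set of diameter $r\in[r_{k+1},r_k)$ meets at most one interval of level $k$. For large $k$, the uniform measure on $K$ therefore gives it mass at most $2^{-k}\leq2\varphi(r)$. Hence the $\varphi$-Hausdorff measure of $K$ is at least $\frac12$.

Put $s_k:=(r_kr_{k+1})^{-1/2}$ and $\omega_k(t):=\omega(t/s_{k-1})-\omega(t/s_k)$. The function $\omega_k$ is nonnegative and supported in $[s_{k-1},2s_k]$. Since $s_k/s_{k-1}\geq100$, each $t$ lies in at most two of these intervals. Moreover, $|t\omega_k'(t)|$ is bounded uniformly in $k$, and $\sum_{k\geq1}\omega_k(t)=1$ for $t\geq2s_0$. Define
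\[
 \phi_t:=\sum_{k\geq1}\omega_k(t)\sum_{[\beta_0,\beta_1]\text{ of level }k}\phi_t^{\beta_0,\beta_1}.
\]
For $t\in[s_{k-1},2s_k]$ we have
\begin{equation}\label{scales}
 tr_{k-1}\geq\sqrt{N_k}\geq10,\qquad tr_{k+1}\leq2/\sqrt{N_{k+1}} .
\end{equation}
By the first inequality, the terms of the inner sum have disjoint supports. So $\phi_t$ satisfies \eqref{bounds} with some constant, and Lemma \ref{killing} provides a model.

Fix $y\in\RR$. If $\alpha\notin K$, then the integral in \eqref{mledensity} vanishes for large $t$, because $\phi_t(\cdot,v)$ is supported within distance $2/t$ of $K$. So the density converges to $\ell_0(y)$.

Now let $\alpha\in K$, let $t$ be large, and let $k$ be such that $\omega_k(t)\ne0$. By the first inequality in \eqref{scales}, only the interval $[\beta_0,\beta_1]$ of level $k$ containing $\alpha$ contributes at $z=\alpha+y/t$. One of its endpoints $\beta_i$ is within $r_{k+1}$ of $\alpha$. By the second inequality, $\delta:=t(\alpha-\beta_i)\to0$ as $t\to\infty$. Replacing $p_w(y)$ by $p_w(y+\delta)$, and using \eqref{bounds} and \eqref{exact}, we get
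\[
 \int_{1/2}^1p_w(y)\,t^{-2}(\cA\phi_t^{\beta_0,\beta_1})(\alpha+y/t,\,w/t^2)\,\dd w
 =-\tfrac12H''(y+\delta)+O(|\delta|).
\]
Summing with the weights $\omega_k(t)$, we see that \eqref{mledensity} converges pointwise to $\ell_0-\frac\vare2H''$. This function has integral $1$ and is not a mixed normal density. In both cases Scheff\'e's lemma gives convergence in distribution.
\proofend

\begin{Rem}
Sections 2 and 3 use only formula \eqref{RN}, the continuity of $S$ and $J$, the monotonicity of $J$, and the fact that $S_t=0$ on $\{J_t=0\}$. They therefore also cover multidimensional diffusion type processes whose drift is affine in one real parameter.

The models of Theorem \ref{sharp} are not of the product form \eqref{product}, and for that subclass the exceptional sets may be smaller. We have also not determined the optimal size of the null set in Theorem \ref{main}(ii).
\end{Rem}

\end{document}
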